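# ERROR FEEDBACK MEETS MESSAGE MAPS: THE SHARP COST OF RELAYING IN VERTICAL MINIMAX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed vertical federated learning (VFL) places a nonexpansive message map between two error-feedback trackers. We determine what each such map costs when a message crosses $h$ compressed links. For Top-$k$ with density $\omega$, each map multiplies the worst-case tracking error by $\Lambda=(2/\pi+o(1))\ln(1/\omega)$ as $\omega\to0$, uniformly in $h$. The constant $2/\pi$ is sharp. On strongly convex–strongly concave problems with large condition number $\kappa$, local descent–ascent with its best common fixed step needs $\Theta(\kappa^2\omega^{-1}\Lambda^{h-1}\log(1/\epsilon))$ rounds, for any number of local steps. The lower bound holds for quadratic games, linear maps and exactly initialized trackers. With Rand-$k$, the same algorithm needs only $\widetilde O(\kappa^2h\omega^{-1}\log(1/\epsilon))$ rounds. Greedy sparsification can therefore be exponentially worse in depth than random sparsification. The upper bounds extend to server-side maximization and to nonconvex–strongly concave problems.

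## 1 INTRODUCTION

In VFL, clients hold different features of the same samples and train different blocks of one model. Fairness constraints and adversarial training lead to problems of the form

$$\min_{x=(x_1,\dots,x_K)}\max_{y\in\mathcal Y}F(x,y).\tag{1}$$

Anonymous (2026) solves (1) by EF-FedBCD-Max when the server holds $y$ (*global-y*), and by EF-FedBCDA when the clients hold blocks of $y$ (*local-y*). In both methods, the server tracks the client states through a compressed uplink and applies a nonexpansive *message map*. The clients then track the result through a compressed downlink. The proved overhead is $\omega^{-2}$, where $\omega$ is the contraction parameter.

**Relayed messages.** This pattern of tracker, map and tracker repeats if clients reach the server through aggregation tiers, or if the server model is split across machines. Repeating the contractivity argument charges a factor of order $1/\omega$ for every further link. Yet a nonexpansive map cannot enlarge an error, and a tracker only moves toward its target, so one might expect the errors merely to add. This raises the question: *By what factor does each message map slow the algorithm down?*

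**Our approach and contributions.** We view a Top-$k$ tracker as a monotone change of time in each coordinate, and measure its effect in a seminorm that message maps cannot increase. Table 1 lists the resulting bounds.

- **An amplification law for Top-$k$.** Each map costs a factor of at most $\frac2\pi\ln\frac1\omega+O(\ln^{3/4}\frac1\omega)$, even if it is nonlinear.
- **A matching lower bound.** Linear maps can cost $\frac2\pi\ln\frac1\omega-3$ each. The loss appears in the round complexity of EF-FedBCDA, multiplied by the full $\kappa^2/\omega$.
- **An exponential separation.** With Rand-$k$ the errors do add, and the overhead is $O(h/\omega)$.

Table 1: Communication rounds, omitting constants, initial gaps and the SC–SC accuracy logarithm.

| Method | Setting | Anonymous (2026), $h=2$ | This paper, $h\ge2$ |
|---|---|---|---|
| EF-FedBCD-Max | SC–SC | $\kappa^2\omega^{-2}$ | $\kappa(\kappa\Gamma_{h_0}+\Gamma_h)$ |
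| | NC–SC | $L\kappa\omega^{-2}/\epsilon$ | $L(\kappa\Gamma_{h_0}+\Gamma_h)/\epsilon$ |
| EF-FedBCDA | SC–SC | $\kappa^2\omega^{-2}$ | $\kappa^2\Gamma_h$ |
| | NC–SC | $L\kappa^2\omega^{-2}/\epsilon$ | $L\kappa^2\Gamma_h/\epsilon$ |

Note: $\Gamma_j=\omega^{-1}((\frac2\pi+o(1))\ln\frac1\omega)^{j-1}$ for Top-$k$, and $\Gamma_j=j/\omega$ for Rand-$k$. The server follows link $h_0$. The earlier bounds cover all contractive compressors. Theorem 3 matches the third row for Top-$k$.

## 2 RELATED WORK

**Error feedback over several links.** The trackers are those of EF21 (Richtárik et al., 2021), which Valdeira et al. (2025) apply to VFL. The closest results are the $\omega^{-2}$ bounds of Anonymous (2026) and the analysis of EF21-BC by Fatkhullin et al. (2025), whose complexity contains the product of the two inverse contraction parameters. Other methods avoid this product by compressing repeatedly within an iteration (Huang et al., 2022) or by using an unbiased uplink (Gruntkowska et al., 2023). Chains of trackers also occur in pipeline training (Wang et al., 2022). We keep the trackers unchanged and determine their growth with depth.

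**Tight analyses and games.** Berg Thomsen et al. (2025; 2026) give tight rates for error feedback over the class of contractive compressors. Balani et al. (2026) study local methods for games with unbiased compression. Our separation is between two compressors with the same contraction parameter, so it cannot be seen from that parameter alone.

**Harmonic analysis and event-based sampling.** The use of the Hilbert kernel to create logarithmic peaks goes back to Menshov (1923). The constant $1/\pi$ is familiar from triangular truncation (Angelos et al., 1992). Our periodic orbits use send-on-delta sampling (Miskowicz, 2006), which is related to hard-threshold sparsification (Sahu et al., 2021). We close the feedback loop with a describing function (Gelb & Vander Velde, 1968). That method is usually approximate, but it is exact in our construction.

## 3 MINIMAX VFL WITH RELAYED BLOCK COMMUNICATION

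**Problem classes.** Put $u=x$ in global-y. In local-y, put $u=(x,y)$, with $\mathcal Y$ a product of client sets. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

**Assumption 1 (Regularity).** The set $\mathcal Y$ is nonempty, closed and convex, $\nabla F$ is $L$-Lipschitz, and $F(x,\cdot)$ is $\mu$-strongly concave. In SC–SC, $F(\cdot,y)$ is also $\mu$-strongly convex. In NC–SC, $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$ is bounded below.

Write $\kappa=L/\mu$, $\Phi^\star=\inf\Phi$, $\Delta_\Phi=\Phi(x^0)-\Phi^\star$ and $\mathrm{Gap}(x,y)=\Phi(x)-\min_{x'}F(x',y)$. Let $y^\star(x)$ be the maximizer. We use the standard facts that $\nabla\Phi(x)=\nabla_xF(x,y^\star(x))$ and that $\Phi$ is $L(1+\kappa)$-smooth (see Lin et al., 2020).

**Relayed tracking.** A round uses links $j=1,\dots,h$ once each, in order, where $h\ge2$:

$$a_1^t=u^t,\qquad \hat a_j^t=\hat a_j^{t-1}+\mathcal C_j(a_j^t-\hat a_j^{t-1}),\qquad a_{j+1}^t=M_j(\hat a_j^t).\tag{2}$$

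Initialization is exact: $\hat a_j^0=a_j^0$. The uncompressed message and the accumulated error are

$$m_j^t=M_{j-1}\circ\dots\circ M_1(u^t),\qquad p_j^t=m_j^t-\hat a_j^t .$$

Each link is divided into blocks, such as clients or layers. In a block of dimension $d$, the compressor keeps $k\ge\omega d$ coordinates without rescaling. Top-$k$ keeps those of largest magnitude. Rand-$k$ keeps a uniform subset, independent of the past.

**Assumption 2 (Interface).**

1. Every $M_j$ is $1$-Lipschitz.
2. The stacked client directions $\mathcal R(v;m)$ are $L$-Lipschitz in the local argument $v$ and in the message $m$. Also, $\mathcal R(u^t;m_h^t)$ equals $\nabla F(u^t)$ in local-y. In global-y, $\mathcal R$ also receives $y^t$, and this direction equals $\nabla_xF(x^t,y^t)$.
3. The sampled direction $g^t(\cdot)$ is $L$-Lipschitz, and $\mathbb E\|g^t(u^t)-\mathcal R(u^t;\hat a_h^t)\|^2\le\sigma^2/B$.
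4. In global-y, the server follows link $h_0\le h$, and $\|y^t-y^\star(x^t)\|\le\kappa\|p_{h_0}^t\|+\sqrt{2\varepsilon/\mu}$.

For $h_0=1$, item 4 is the guarantee of the $\varepsilon$-accurate surrogate solve in Anonymous (2026, Equations (34)–(35)).

**Algorithms.** In round $t$, clients take $Q$ local steps from $u^t$ along $g^t(\cdot)$. EF-FedBCD-Max descends in $x$ with step $\alpha_x/Q$. EF-FedBCDA simultaneously takes projected ascent steps in $y$ with step $\alpha_y/Q$. The new state $u^{t+1}$ then enters (2). For $h=2$ and $h_0=1$, these are Algorithms 3–4 of Anonymous (2026).

For a sufficiently large universal $C_1$, define

$$\Lambda_+=\frac2\pi\ln\frac1\omega+C_1\Big(1+\ln\frac1\omega\Big)^{3/4},\qquad 
\Gamma_j=\begin{cases}\omega^{-1}\Lambda_+^{\,j-1},&\text{Top-}k\text{ on all links},\\ j/\omega,&\text{Rand-}k\text{ on all links}.\end{cases}$$

**Theorem 1 (Tracking through message maps).** *Let the maps $M_j$ be $1$-Lipschitz. The input $u^t$ may depend on everything before time $t$. For all $T$, all $j\le h$ and all $1\le\rho\le1+c/\Gamma_h$,*

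$$\mathbb E\sum_{t=0}^T\rho^t\|p_j^t\|^2\le C\,\Gamma_j^2\;\mathbb E\sum_{t=1}^T\rho^t\|u^t-u^{t-1}\|^2.$$

*For Top-$k$, this holds on every sample path.*

**Theorem 2 (Communication complexity).** *Suppose Assumptions 1–2 hold and $Q\ge1$. Let $\nu^2=\sigma^2/B+L\kappa\varepsilon$, with $\varepsilon=0$ in local-y. Let $R$ be an independent uniform index in $\{0,\dots,T-1\}$.*

(i) ***SC–SC, global-y.*** *With $\alpha_x=c/[L(\kappa\Gamma_{h_0}+\Gamma_h)]$,*
$$\mathbb E\,\Phi(x^T)-\Phi^\star\le e^{-\alpha_x\mu T/4}\Delta_\Phi+C\nu^2/\mu.$$

(ii) ***SC–SC, local-y.*** *With $\alpha_x=\alpha_y=c/(L\kappa\Gamma_h)$,*
$$\mathbb E\,\mathrm{Gap}(u^T)\le 9\kappa^2e^{-\alpha_x\mu T/4}\,\mathrm{Gap}(u^0)+C\kappa^2\nu^2/\mu.$$

(iii) ***NC–SC, global-y.*** *With $\alpha_x$ as in* (i),
$$\mathbb E\|\nabla\Phi(x^R)\|^2\le\frac{4\Delta_\Phi}{\alpha_xT}+C\nu^2.$$

(iv) ***NC–SC, local-y.*** *With $\alpha_y=c/(L\Gamma_h)$ and $\alpha_x=\alpha_y/(16\kappa^2)$,*
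$$\mathbb E\|\nabla\Phi(x^R)\|^2\le\frac{4[\Delta_\Phi+\Phi(x^0)-F(x^0,y^0)]}{\alpha_xT}+C\kappa^2\nu^2.$$

**Remark 1 (Placement of the maximizer).** In the global-y bounds, only the links before the server carry the additional factor $\kappa$. If $h_0=1$, the SC–SC bound for Top-$k$ is of order $\omega^{-1}(\kappa^2+\kappa\Lambda_+^{h-1})$. The whole downlink chain then costs only a constant factor once $\kappa\ge\Lambda_+^{h-1}$. Theorem 3 shows that this fails in local-y.

## 4 A MATCHING LOWER BOUND FOR TOP-$k$

**A planar example.** Suppose a Top-1 tracker in $\mathbb R^2$ runs around the corners of $[-1,1]^2$. Let the message map be rotation by $45^\circ$. The next target then visits the midpoints of the sides of $[-\sqrt2,\sqrt2]^2$.

From $(-\sqrt2,-\sqrt2)$, the target $(\sqrt2,0)$ moves the next tracker to $(\sqrt2,-\sqrt2)$. By symmetry, that tracker runs around the corners of the larger square. Each further link can enlarge the orbit by another factor $\sqrt2$. The cause is that Top-$k$ records each coordinate at its peak and then holds it. Our construction uses the highest peaks that a nonexpansive map can produce, to leading order.

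**Theorem 3 (Lower bound).** *Let $\omega\le10^{-4}$, $\kappa\ge10^5$, $h\ge2$, $Q\ge1$ and $\Lambda_-=\frac2\pi\ln\frac1\omega-3$. Run EF-FedBCDA with Top-$k$ and $\alpha_x=\alpha_y=\alpha$. If*

$$\alpha\ge\frac{3\cdot10^6\,\omega}{L\kappa\Lambda_-^{h-1}},\tag{3}$$

*then it fails to converge on some noiseless quadratic SC–SC instance with linear message maps that satisfies Assumptions 1–2.*

*Consequently, every $\alpha$ for which the method converges on all instances requires, in the worst case,*

$$T\ge c\,\kappa^2\omega^{-1}\Lambda_-^{h-1}\ln(1/\epsilon)$$

*rounds to reduce the gap by a factor $\epsilon$.*

**Remark 2 (Sharpness).** We have $\Lambda_+/\Lambda_-\to1$ as $\omega\to0$, and no constant depends on $h$. For $\epsilon\le1/\kappa$, Theorems 2(ii) and 3 therefore determine the round complexity, including the leading constant in the base of the exponential. Theorem 2 uses the compressors only through Theorem 1, so $2/\pi$ is sharp there too. The worst-case ratio between Top-$k$ and Rand-$k$ is at least $c\Lambda_-^{h-1}/h$.

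**Remark 3 (Scope).** Theorem 3 concerns this algorithm with a common fixed step, as in the SC–SC analysis of Anonymous (2026). The instance and its dimension depend on $\alpha$. Its messages contain components that the final reconstruction discards, which the interface permits. The numerical thresholds are not optimized. We do not claim that the other three rows of Table 1 are tight.

## 5 CONCLUSION

Each nonexpansive map between Top-$k$ trackers costs a worst-case factor $(2/\pi+o(1))\ln(1/\omega)$. This cost compounds with depth and is attained in the round complexity of local descent–ascent. Rand-$k$ samples independently of the values it transmits, and its overhead grows at most linearly with depth.

## A COMPLETE PROOFS AND TECHNICAL DETAILS

Auxiliary notation is local to each subsection, except that A.2 continues A.1.

### A.1 One Top-$k$ link

For sequences indexed by $\mathbb Z$, write $\|a\|_2^2=\sum_t\|a^t\|^2$ and $\Delta_na^t=a^t-a^{t-n}$. Let $\Sigma_na^t=a^t+\dots+a^{t-n+1}$, so that $\Sigma_n\Delta_1=\Delta_n$. Set

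$$N=\lceil1/\omega\rceil,\qquad w_n=\frac1{n^2-1/4},\qquad \ell=\sum_{n=1}^Nnw_n=\ln\frac1\omega+O(1),$$

$$\mathcal E(a)^2=\sum_{n=1}^Nw_n\|\Delta_na\|_2^2 .$$

This is a truncated discrete $H^{1/2}$ seminorm. Applying a $1$-Lipschitz map to every $a^t$ cannot increase it. Note that $\ell\ge1$.

A *time change* is an operator $(Sa)_i^t=a_i^{\tau_i(t)}$, where each $\tau_i:\mathbb Z\to\mathbb Z$ is nondecreasing.

**Lemma 1 (Splitting).** *If $\Delta_1a$ has finite support, then $a=f+b$, where*

$$\|f\|_2\le2\sqrt N\,\mathcal E(a),\qquad\|\Delta_1b\|_2\le\frac{2\mathcal E(a)}{\sqrt N},\qquad\|\Delta_nSf\|_2\le\frac2\pi\sqrt{n\ell}\;\mathcal E(a)$$

*for every time change $S$ and every $n\ge1$.*

*Proof.* For $|\xi|\le\pi$, let $s=|1-e^{-i\xi}|$ and $W=\sum_{n\le N}w_n|1-e^{-in\xi}|^2$. The Fourier series
$$|\sin x|=\frac8\pi\sum_{n\ge1}\frac{\sin^2nx}{4n^2-1}$$
shows that the untruncated sum equals $\pi s$. Since $\sum_{n>N}w_n\le1/N$,

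$$\pi s-4/N\le W\le\pi s.\tag{4}$$

Obtain $v$ from $\Delta_1a$ by applying the unimodular Fourier multiplier $s/(1-e^{-i\xi})$. Then $\|\Sigma_mv\|_2=\|\Delta_ma\|_2$. Define

$$f=\frac1\pi\sum_{m\le N}w_m\Sigma_m^*\Sigma_mv,\qquad b=a-f.$$

The first bound follows from $\|\Sigma_m^*\|\le m$, $m^2w_m\le4/3$ and Cauchy–Schwarz.

The sequence $\Delta_1b$ is obtained from $\Delta_1a$ by the multiplier $1-W/(\pi s)$. Also, $\mathcal E(a)^2$ is the quadratic form in $\Delta_1a$ with symbol $W/s^2$. For the second bound, it is therefore enough to show $(s-W/\pi)^2\le4W/N$.

- If $s\ge2/N$, then (4) gives $W\ge2/N$ and $0\le s-W/\pi\le4/(\pi N)$.
- If $s<2/N$, then $N|\xi|\le\pi$, so $|1-e^{-in\xi}|\ge2ns/\pi$ for $n\le N$. Hence $W\ge4Ns^2/\pi^2$, while $0\le s-W/\pi\le s$.

The required inequality follows in both cases.

For the third bound, fix a coordinate with time change $\tau$. The $(t,r)$ entry of $\Delta_nS\Sigma_m^*$ is

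$$\mathbf 1\{r-m<\tau(t)\le r\}-\mathbf 1\{r-m<\tau(t-n)\le r\}.$$

Every absolute row sum is at most $2m$. The set $\{t:r-m<\tau(t)\le r\}$ is an interval, so every absolute column sum is at most $2n$. Schur's test gives $\|\Delta_nS\Sigma_m^*\|\le2\sqrt{nm}$. Therefore

$$\|\Delta_nSf\|_2\le\frac2\pi\sqrt n\sum_{m\le N}w_m\sqrt m\,\|\Delta_ma\|_2\le\frac2\pi\sqrt{n\ell}\;\mathcal E(a).\qquad\square$$

**Lemma 2 (One link).** *Let $a$ be constant for $t\le0$ and for large $t$. Let $\hat a$ be its Top-$k$ tracker from an arbitrary $\hat a^0$, extended by $\hat a^0$ to $t<0$. Put $e^t=a^t-\hat a^t$ for $t\ge0$, and $e^t=0$ otherwise. Then*

$$\mathcal E(\hat a)\le\sqrt\ell\,Z,\qquad\|e\|_2\le2\sqrt N\,Z,$$

*for either of the choices*

$$Z=\Big(\frac2\pi\sqrt\ell+C\ell^{1/4}\Big)\mathcal E(a)+C\|e^0\|,\qquad Z=C\sqrt N\|\Delta_1a\|_2+C\|e^0\|.\tag{5}$$

*Proof.* Let $\tau_i(t)$ be the last time in $[1,t]$ at which coordinate $i$ was selected, or $0$ if there is none. A selected coordinate is copied exactly, so

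$$\hat a_i^t=(Sa)_i^t-e_i^0\,\mathbf 1\{\tau_i(t)=0\}.\tag{6}$$

For $t\ge1$, Top-$k$ satisfies $\omega\|e^t\|^2\le\|\Delta_1\hat a^t\|^2$. Thus

$$\|e\|_2\le\|e^0\|+\sqrt N\|\Delta_1\hat a\|_2.\tag{7}$$

Consider any splitting $a=f+b$ and numbers $A,E$ with
$$\|\Delta_nSf\|_2\le A\sqrt n\ \ (n\ge1),\qquad \|f\|_2\le\sqrt NE,\qquad \|\Delta_1b\|_2\le E/\sqrt N.$$
Put $Y=\|\Delta_1Sb\|_2$. By (6), $\|\Delta_1\hat a\|_2\le A+Y+\|e^0\|$.

To bound $Y$, we use $\phi(z)=z|z|$, which satisfies
$$(z-z')^2\le2|\phi(z)-\phi(z')|,\qquad|\phi(z+d)-\phi(z)|\le2|z||d|+d^2.$$
Let $t'<t$ be consecutive selection times of coordinate $i$, counting $0$ as one. For $t'\le r<t$, we have $b_i^r-\hat a_i^{t'}=e_i^r-f_i^r$. Telescoping $\phi(b_i^r-\hat a_i^{t'})$ gives

$$(b_i^t-b_i^{t'})^2\le\sum_{r=t'+1}^t\Big(4|e_i^{r-1}-f_i^{r-1}|\,|\Delta_1b_i^r|+2|\Delta_1b_i^r|^2\Big).$$

Sum over intervals and coordinates. Cauchy–Schwarz and (7) give
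$$Y^2\le4E(A+Y+2\|e^0\|)+6E^2,$$
so $Y\le C(E+\sqrt{AE}+\|e^0\|)$.

Over a window of length $n$, a coordinate of $Sb$ changes by its jump at the first selection in that window, plus an increment of $b$ inside the window. Hence $\|\Delta_nSb\|_2\le\sqrt nY+n\|\Delta_1b\|_2$. For $n\le N$, (6) now yields

$$\|\Delta_n\hat a\|_2\le\sqrt n\,Z,\qquad Z=A+C(E+\sqrt{AE}+\|e^0\|).$$

The definition of $\mathcal E$ and (7) give both conclusions for this $Z$. Lemma 1 permits $A=\frac2\pi\sqrt\ell\,\mathcal E(a)$ and $E=2\mathcal E(a)$, which is the first choice in (5). The second comes from $f=0$, $A=0$ and $E=\sqrt N\|\Delta_1a\|_2$. $\square$

### A.2 Proof of Theorem 1

**Top-$k$.** Freeze $u$ after time $T$ and continue the trackers. Top-$k$ reaches a constant target in finitely many steps, so all sums below are finite. Write $\|e\|_\rho^2=\sum_{t\ge0}\rho^t\|e^t\|^2$ and $D^2=\sum_{t=1}^T\rho^t\|u^t-u^{t-1}\|^2$.

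Let $\pi_0=1$ and $\pi_r=\rho^r-\rho^{r-1}$ for $r\ge1$. Define

$$\mathcal E_\rho(a)^2=\sum_{r\ge0}\pi_r\,\mathcal E\big(t\mapsto a^{\max(t,r)}\big)^2.$$

Message maps do not increase $\mathcal E_\rho$. Since $e_j=a_j-\hat a_j$ vanishes at time $0$,

$$\sum_r\pi_r\sum_{t\ge r}\|e_j^t\|^2=\|e_j\|_\rho^2,\qquad\sum_r\pi_r\|e_j^r\|^2\le(\rho-1)\|e_j\|_\rho^2.$$

Apply Lemma 2 from every starting time $r$, with the first choice in (5). Minkowski's inequality with weights $\pi_r$ gives

$$\begin{aligned}\|e_j\|_\rho&\le C\sqrt{N\ell}\,\mathcal E_\rho(a_j)+C\sqrt{N(\rho-1)}\,\|e_j\|_\rho,\\
\mathcal E_\rho(\hat a_j)&\le\Big(\frac2\pi\ell+C\ell^{3/4}\Big)\mathcal E_\rho(a_j)+C\sqrt{\ell(\rho-1)}\,\|e_j\|_\rho.\end{aligned}$$

Because $h\ge2$, the restriction on $\rho$ makes $(\rho-1)N\ell$ at most a small constant. Absorb the last term of the first line, and substitute the result into the second. For $C_1$ large enough,

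$$\|e_j\|_\rho\le C\sqrt{N\ell}\,\mathcal E_\rho(a_j),\qquad\mathcal E_\rho(\hat a_j)\le\Lambda_+\mathcal E_\rho(a_j).$$

On link 1, the same argument with the second choice in (5) gives $\|e_1\|_\rho\le CND$ and $\mathcal E_\rho(\hat a_1)\le C\sqrt{N\ell}\,D$. Hence, for $j\ge2$,
$$\|e_j\|_\rho\le CN\ell\Lambda_+^{j-2}D\le C\Gamma_jD.$$
Finally, $\|p_j^t\|\le\|p_{j-1}^t\|+\|e_j^t\|$, where $p_0=0$. Since $\Lambda_+\ge2$, summing the geometric series proves the claim.

**Rand-$k$.** Now let $\|p\|_\rho^2=\mathbb E\sum_{t=0}^T\rho^t\|p^t\|^2$, and include the expectation in $D^2$ as well. Put $r^t=m_j^t-a_j^t$, so that $\|r^t\|\le\|p_{j-1}^t\|$.

A coordinate of link $j$ is selected with probability $q\ge\omega$, independently of its value. Omitting link and coordinate indices,

$$\mathbb E|p^t|^2=(1-q)\,\mathbb E|p^{t-1}+m^t-m^{t-1}|^2+q\,\mathbb E|r^t|^2.$$

Let $\delta=(\rho-1)/\omega\le1/(2h)$. Then $1-(1-q)\rho\ge q(1-\delta)$ and $(1-q)\sqrt\rho\le1$. Sum over time with weights $\rho^t$, divide by $q$, and sum over coordinates. Since $\|m_j^t-m_j^{t-1}\|\le\|u^t-u^{t-1}\|$, Cauchy–Schwarz gives

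$$(1-\delta)\|p_j\|_\rho^2\le\frac{2D\|p_j\|_\rho+D^2}{\omega}+\|p_{j-1}\|_\rho^2.$$

Thus $\|p_j\|_\rho\le(1-\delta)^{-1}(\|p_{j-1}\|_\rho+3D/\omega)$. As $(1-\delta)^{-h}\le2$, we obtain $\|p_j\|_\rho\le6jD/\omega$. $\square$

### A.3 Proof of Theorem 2

The potentials and substep estimates follow Anonymous (2026). We rederive them so that Theorem 1 can replace the memory recursion used there.

**Two descent inequalities.** Let $\psi$ be $L'$-smooth on a closed convex set, and let $\eta L'\le1/2$. Put $z^+=\Pi(z-\eta(\nabla\psi(z)+d))$ and $s=z^+-z$. Without constraints, smoothness and polarization give

$$\psi(z^+)\le\psi(z)-\frac\eta2\|\nabla\psi(z)\|^2-\frac{\|s\|^2}{4\eta}+\frac\eta2\|d\|^2.\tag{8}$$

If $\psi$ is $\mu$-strongly convex, the projection inequality and Young's inequality give, for every feasible $w$,
$$\psi(z^+)\le\psi(w)+\frac{1-\eta\mu}{2\eta}\|w-z\|^2-\frac{\|s\|^2}{4\eta}+\frac\eta2\|d\|^2.$$
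Take $w=z+\eta\mu(z^\star-z)$, where $z^\star$ is the minimizer. Strong convexity yields

$$\psi(z^+)-\psi(z^\star)\le(1-\eta\mu)(\psi(z)-\psi(z^\star))-\frac{\|s\|^2}{4\eta}+\frac\eta2\|d\|^2.\tag{9}$$

**One substep.** Let $\alpha=\alpha_x$ in global-y and $\alpha=\alpha_y$ in local-y. Put $\eta=\alpha/Q$ and $\eta_x=\alpha_x/Q$. Let $d$ be the direction used minus $\nabla\Phi(x)$ in global-y, or minus $\nabla F(u)$ in local-y. Let $s=u^+-u$. We find a potential $V\ge0$ with

$$V(u^+)\le(1-\eta\lambda)V(u)-\iota\frac{\eta_x}2\|\nabla\Phi(x)\|^2-\frac{\|s\|^2}{8\eta}+b\eta\|d\|^2.\tag{10}$$

Here $(\lambda,\iota)=(\mu/4,0)$ in SC–SC and $(0,1)$ in NC–SC. Also, $b=9\kappa^2$ in case (ii) and $b=1$ otherwise.

*Cases (i) and (iii).* Take $V=\Phi-\Phi^\star$ and apply (9) or (8).

*Case (ii).* Let $u^\star=(x^\star,y^\star)$ be the saddle point, $r=\|u-u^\star\|$ and $G(u)=F(x,y^\star)-F(x^\star,y)$. The function $G$ is $L$-smooth and $\mu$-strongly convex, with minimum $0$ at $u^\star$. Its gradient is within $Lr$ of $(\nabla_xF,-\nabla_yF)$. By (9),
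$$G(u^+)\le(1-\eta\mu)G(u)-\frac{\|s\|^2}{4\eta}+\eta L^2r^2+\eta\|d\|^2.$$
Strong monotonicity and $\eta\le\mu/L^2$ give $r^+\le(1-\eta\mu/2)r+\eta\|d\|$. Hence
$$(r^+)^2\le(1-\eta\mu/2)r^2+2\eta\|d\|^2/\mu.$$
Thus $V=G+4L^2r^2/\mu$ satisfies (10). The optimality conditions at $u^\star$ and strong convexity–concavity give
$$\frac\mu2r^2\le G\le\mathrm{Gap}\le G+\frac{L^2}{2\mu}r^2,$$
so $\mathrm{Gap}\le V\le9\kappa^2\,\mathrm{Gap}$.

*Case (iv).* Let $H(x,y)=\Phi(x)-F(x,y)$ and $r=\|y-y^\star(x)\|$, so that $H\ge\mu r^2/2$. Inequalities (8) and (9), and the $3L\kappa$-smoothness of $H(\cdot,y^+)$, give

$$\begin{aligned}
\Phi(x^+)&\le\Phi(x)-\frac{\eta_x}2\|\nabla\Phi(x)\|^2-\frac{4\kappa^2}\eta\|s_x\|^2+\frac{\eta\mu^2}{16}r^2+\eta_x\|d_x\|^2,\\
H(x,y^+)&\le H(x,y)-\frac{\eta\mu^2}2r^2-\frac{\|s_y\|^2}{4\eta}+\frac\eta2\|d_y\|^2,\\
H(x^+,y^+)&\le H(x,y^+)+L(r+\|s_y\|)\|s_x\|+\frac{3L\kappa}2\|s_x\|^2.
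\end{aligned}$$

For $\eta L\le1/4$, the last two terms of the third line total at most
$$\frac{\eta\mu^2}4r^2+\frac{2\kappa^2}\eta\|s_x\|^2+\frac{\|s\|^2}{8\eta}.$$
Adding the three lines proves (10) for $V=\Phi-\Phi^\star+H$.

**Summing over rounds.** In local-y, set $D_t=\|p_h^t\|$ and $\mathcal G=\Gamma_h$. In global-y, set $D_t=\|p_h^t\|+\kappa\|p_{h_0}^t\|$ and $\mathcal G=\Gamma_h+\kappa\Gamma_{h_0}$. Let $P_t=\eta^{-1}\sum_{q<Q}\|s_q\|^2$ be the path energy of round $t$.

Every iterate of that round, including $u^{t+1}$, lies within $\sqrt{\alpha P_t}$ of $u^t$. Assumption 2 therefore gives
$$\|d_q\|\le3L\mathcal G\sqrt{\alpha P_t}+LD_t+\nu_t,\qquad\mathbb E\nu_t^2\le4\nu^2.$$
Replacing the substep gradients in (10) by $\nabla\Phi(x^t)$ costs a factor $1/2$ and a total additive term of at most $2\alpha_x\alpha L^2\kappa^2P_t\le2(\alpha L\mathcal G)^2P_t$.

Put $\rho=(1-\eta\lambda)^{-Q}$, so that $e^{\alpha\lambda}\le\rho\le1+2\alpha\lambda$. Unrolling (10), with $V_t=V(u^t)$, gives

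$$\mathbb EV_{t+1}\le\rho^{-1}\mathbb EV_t-\iota\frac{\alpha_x}4\mathbb E\|\nabla\Phi(x^t)\|^2-\Big(\frac1{16}-Cb(\alpha L\mathcal G)^2\Big)\mathbb EP_t+Cb\alpha(L^2\mathbb ED_t^2+\nu^2).$$

For the stated steps, $\rho$ is admissible in Theorem 1. That theorem gives
$$\sum_{t<T}\rho^{t+1}\mathbb ED_t^2\le C\alpha\mathcal G^2\sum_{t<T}\rho^{t+1}\mathbb EP_t.$$
Multiply the round inequality by $\rho^{t+1}$ and sum. Since $b(\alpha L\mathcal G)^2\le9c^2$, the path terms have nonpositive total for small $c$. We obtain

$$\rho^T\mathbb EV_T+\iota\frac{\alpha_x}4\sum_{t<T}\mathbb E\|\nabla\Phi(x^t)\|^2\le V_0+Cb\alpha\nu^2\sum_{t<T}\rho^{t+1}.$$

Divide by $\rho^T$ in SC–SC and by $\alpha_xT/4$ in NC–SC. This proves all four bounds. $\square$

### A.4 Periodic orbits of Top-$k$

Let $f:\mathbb Z\to\mathbb R$ be periodic. A periodic $g$ is a *$\tau$-sampling* of $f$ if

$$g(s)=\begin{cases}f(s),&|f(s)-g(s-1)|\ge\tau,\\ g(s-1),&\text{otherwise.}\end{cases}$$

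One always exists. Starting from $g(0)=f(0)$, the phase and the held value take finitely many values, so the recursion enters a cycle. Every $\tau$-sampling satisfies $|f-g|<\tau$. It jumps only where $f$ jumps, and by at least $\tau$.

For a common period $n$, write $[f]^t=(f(t+i))_{i\in\mathbb Z_n}$. If $g$ has $k\ge1$ jumps per period, then exactly $k$ entries of $[f]^t-[g]^{t-1}$ have magnitude at least $\tau$. Hence

$$[g]^t=[g]^{t-1}+\text{Top-}k\big([f]^t-[g]^{t-1}\big),\tag{11}$$

whatever the tie-breaking rule. The same holds for a concatenation of signals sampled with a common threshold.

Fix an integer $r\ge1$. A *$\tau$-staircase* is a nonconstant periodic sequence whose jumps are at least $2r$ apart and have magnitudes in $[\tau,(1+\frac1{4r})\tau]$. A jump is a *reversal* if its sign differs from that of the preceding jump. Define

$$b_i=\frac1{\pi i}\Big(1-\frac i{r+1}\Big),\qquad Hg(s)=\sum_{i=1}^rb_i\big(g(s-1+i)-g(s-1-i)\big),\qquad\lambda=2\sum_{i=1}^rb_i.$$

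**Lemma 3 (Amplifier).** *We have $\|H\|\le1$ on every space of periodic sequences, and $\lambda\ge\frac2\pi(\ln(r+1)-1)$. If $g$ is a $\tau$-staircase, then $Hg$ has a $\lambda\tau$-sampling $g'$ that is a $\lambda\tau$-staircase. The jumps of $g'$ occur exactly at the reversals of $g$, and all of them are reversals.*

*Proof.* The multiplier of $H$ has modulus $|2\sum_ib_i\sin i\xi|$. This sum is a Fejér mean of the function $1-\xi/\pi$ on $(0,2\pi)$, so its modulus is at most $1$. Also, $\lambda=\frac2\pi(\sum_{i\le r+1}1/i-1)$.

Let $g$ have jumps $d_l$ at times $s_l$. Then
$$Hg(s)=\sum_ld_l\,\psi(s-s_l),\qquad\psi(v)=\sum_{i=\max(v,1-v)}^rb_i.$$
The pulse $\psi$ is supported on $[1-r,r]$, so different pulses do not overlap. Moreover, $0\le\psi\le\psi(0)=\lambda/2$, and $\psi(v)\le\lambda/2-b_1$ for $v<0$.

Let $g'$ copy $Hg$ at each reversal and hold that value until the next one. Consecutive reversals have opposite signs. The jumps of $g'$ therefore alternate in sign and have magnitudes in $[\lambda\tau,(1+\frac1{4r})\lambda\tau]$.

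It remains to check that the threshold is not reached between reversals. If $Hg(s)$ is zero or has the sign of the held value, the residual is at most $\frac\lambda2(1+\frac1{4r})\tau<\lambda\tau$. Otherwise, $s$ lies before the peak of the next reversal's pulse. The residual is then at most $(\lambda-b_1)(1+\frac1{4r})\tau$, which is less than $\lambda\tau$ because $\lambda\le2rb_1$. $\square$

### A.5 Proof of Theorem 3

Put $\eta=\alpha/Q$. We first show that every $\alpha>1/L$ fails even with scalar blocks, which Top-1 transmits exactly.

If $\eta\mu>1$, the method diverges on $\frac L2(x^2-y^2)$. Otherwise, give $x$ and $y$ to different clients and take
$$F=\frac\mu2x^2+\sqrt{L^2-\mu^2}\,xy-\frac\mu2y^2.$$
A round multiplies $x^2+y^2$ by $1-2\gamma+\gamma^2\kappa^2$, where $\gamma=1-(1-\eta\mu)^Q\ge1/(2\kappa)$. This factor exceeds $1$.

Now assume (3) and $\alpha L\le1$. We send a useful signal together with an auxiliary one that is amplified at the maps. The auxiliary signal raises the Top-$k$ threshold, which delays the useful signal enough to sustain a cycle.

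**Step 1: the signals.** Let
$$\theta=\frac\pi{\lceil100\pi/(\alpha L)\rceil}\in\Big[\frac{\alpha L}{200},\frac{\alpha L}{100}\Big],\qquad U(s)=\cos\theta s,\qquad r_0=\Big\lfloor\frac1{22\omega}\Big\rfloor.$$
For $r=r_0$, Lemma 3 gives $\lambda\ge\Lambda_-\ge2$.

We will choose $r\le r_0$ and thresholds $\tau_1=4r\theta$, $\tau_j=\lambda_j\tau_{j-1}$. Each $\lambda_j$ is either $1$ or, if $r=r_0$, a number in $[2,\lambda]$. The attainable values of $\tau_h/\theta$ run from $4$ to at least $\Lambda_-^{h-1}/(11\omega)$, with no multiplicative gap larger than $2$. By (3), this upper end is at least $1300/(\kappa\theta)$. We can therefore arrange

$$\frac{1300}\kappa\le\tau_h\le\max\Big\{4\theta,\frac{2600}\kappa\Big\}\le\frac18.\tag{12}$$

Let $f_1$ be a $\tau_1$-sampling of $U$. Since $|U(s)-U(s-1)|\le\theta$, it is a $\tau_1$-staircase. So is $g_1=f_1-f_1(\cdot-2r)$, which has at least one reversal for each jump of $f_1$. For $j=2,\dots,h$, proceed as follows.

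- If $\lambda_j=1$, put $H_j=I$ and $(f_j,g_j)=(f_{j-1},g_{j-1})$.
- Otherwise, put $H_j=(\lambda_j/\lambda)H$. Let $f_j$ be a $\tau_j$-sampling of $f_{j-1}$, and let $g_j=(\lambda_j/\lambda)g_{j-1}'$, with $g_{j-1}'$ from Lemma 3.

In both cases, $f_j$ and $g_j$ are $\tau_j$-samplings of $f_{j-1}$ and $H_jg_{j-1}$. Let $n$ be a common period of all these sequences and $U$. Write $\operatorname{avg}$ for the average over that period.

The distinct thresholds at least double, so $|f_j-U|<2\tau_h\le1/4$. Since $U$ passes between $1$ and $-1$ every $\pi/\theta$ steps,

$$\operatorname{avg}|f_j(s)-f_j(s-1)|\ge\frac{3\theta}{2\pi}.\tag{13}$$

The jumps of $f_1$ have size at most $5r\theta$. Thus $f_1$, and hence every $g_j$, has at least $n/(11r)\ge2\omega n$ jumps per period.

**Step 2: closing the loop.** Put $V=f_h$ and $\mathcal N=2\operatorname{avg}V(s)e^{-i\theta s}$. Then $|\mathcal N-1|\le1/2$. Whenever $V$ jumps, all the $f_j$ jump, so $V(s)=U(s)$. Periodicity therefore gives

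$$\begin{aligned}
\operatorname{avg}(V(s)-V(s-1))^2&=2\operatorname{avg}V(s)(V(s)-V(s-1))\\
&=2\operatorname{avg}U(s)(V(s)-V(s-1))\\
&=\operatorname{Re}\big((1-e^{i\theta})\overline{\mathcal N}\big).
\end{aligned}$$

Let $\gamma$ be this quantity divided by $\operatorname{Re}\mathcal N$. Every jump of $V$ has size at least $\tau_h$. By (12) and (13),

$$2\alpha\mu\le\tau_h\theta/\pi\le\gamma\le3\theta.$$

By the definition of $\gamma$, the number $(e^{i\theta}-1+\gamma)\overline{\mathcal N}$ is purely imaginary. Hence $e^{i\theta}-1+\gamma=i\beta\mathcal N$ for a real $\beta$ with $|\beta|\le8\theta$.

Let $J$ send $\operatorname{Re}(ze^{i\theta s})$ to $\operatorname{Re}(ize^{i\theta s})$ for $z\in\mathbb C$, and let it vanish on the orthogonal complement of these sequences in $\mathbb R^n$. It is circulant and skew-symmetric, with norm $1$. We have proved

$$[U]^{t+1}=(1-\gamma)[U]^t+\beta J[V]^t.\tag{14}$$

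By continuity, choose $\mu'\in[\gamma/\alpha,2\gamma/\alpha]$ with $1-(1-\eta\mu')^Q=\gamma$. Put $\beta'=\beta\mu'/\gamma$. Then $2\mu\le\mu'\le0.06L$ and $|\beta'|\le0.16L$.

**Step 3: the links.** Define linear maps of norm less than $1$ by

$$A_1f=\tfrac13\big(f,\;H_2(f-f(\cdot-2r))\big),\qquad A_j(f,g)=2^{-1/h}(f,H_{j+1}g)\quad(2\le j<h).$$

For $2\le j\le h$, let $\zeta_j=\frac132^{-(j-2)/h}\ge\frac16$. Put $\bar a_1^t=[f_1]^t$ and $\bar a_j^t=\zeta_j([f_j]^t,[g_j]^t)$. By (11), $\bar a_1$ obeys the Top-$k$ recursion with input $[U]$, and $\bar a_{j+1}$ obeys it with input $A_j\bar a_j$. By Step 1, every density is at least $\omega$.

**Step 4: the game and exact initialization.** Three clients hold $x\in\mathbb R^n$, $y\in\mathbb R^n$ and a scalar maximization variable $y_0\ge0$, respectively. The scalar serves only to enter the orbit from exact initialization.

Link 1 has these three blocks. Two parallel routes start from $(y,y_0)$ and $(x,y_0)$, and end at clients 1 and 2, respectively. On each route, the $j$th map is
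$$(m,s)\mapsto(A_jm+sq_j,\;s/2),$$
with vectors $q_j$ chosen below. Each scalar forms its own block and is transmitted exactly.

From its final message $((f,g),s)$, each of the first two clients computes $\varphi=\beta'\zeta_h^{-1}Jf+sq_h$. Their directions are $\mu'x-\varphi$ and $-\mu'y+\varphi$. Under exact exchange, these are the partial gradients of

$$F=\frac{\mu'}2(\|x\|^2-\|y\|^2-y_0^2)-\beta'\langle x,Jy\rangle+y_0\langle v,y-x\rangle-\frac Y\eta y_0,$$

where $v$ is a fixed linear function of $q_1,\dots,q_h$, and $Y>0$. For client 3, the first map forms the scalar $2^{h-2}\langle v,y-x\rangle/L$, and each later map halves it. That client multiplies the received value by $L$ and adds $-\mu'y_0-Y/\eta$.

Start at $x^0=y^0=\bar a_1^0$ and $y_0^0=Y$, and set

$$q_j=\frac{2^{j-1}}Y(\bar a_{j+1}^0-A_j\bar a_j^0)\quad(j<h),\qquad q_h=\frac{2^{h-1}\mu'(1-\gamma)}{\gamma Y}[U-f_1]^0.$$

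As $Y\to\infty$, all $q_j$ and $v$ tend to zero. The limiting message maps have norm less than $1$. Also, $\mu'\ge2\mu$, $\mu'+|\beta'|<L$ and $|\beta'|/\zeta_h\le0.96L$. Hence Assumptions 1–2 hold for large $Y$. The saddle point is the origin.

Exact initialization puts the vector trackers on both routes at $\bar a_j^0$. The $Q$ local steps send $x$ to $(1-\gamma)x+(\gamma/\mu')\varphi$, and likewise for $y$. By (14) and the choice of $q_h$, we get $x^1=y^1=[U]^1$.

The two routes agree, so client 3 receives zero. Its variable reaches $0$ in the first substep and stays there. Step 3 and (14) now give $x^t=y^t=[U]^t$ for all $t\ge1$, by induction. Thus $\|x^t\|^2=n/2$ for all $t\ge1$, and the method does not converge.

**Step 5: the round bound.** A step that converges on all instances must violate (3) and satisfy $\alpha\le1/L$. On $F=\frac\mu2(x^2-y^2)$, each round multiplies the gap by $(1-\eta\mu)^{2Q}\ge(1-\alpha\mu)^2$. Reducing it by a factor $\epsilon$ therefore takes

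$$T\ge\frac{c\ln(1/\epsilon)}{\alpha\mu}\ge c\,\kappa^2\omega^{-1}\Lambda_-^{h-1}\ln(1/\epsilon)$$

rounds. $\square$
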